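# The Complexity of Additive HyperLTL with Stuttering and Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-checking generalized HyperLTL with stuttering and contexts, a logic for asynchronous hyperproperties, is equivalent to truth in second-order arithmetic. Its decidable "simple" fragment admits only one stuttering criterion per sentence. We introduce the strictly more expressive *additive* fragment. Below a block of existential trace quantifiers, it allows positive occurrences of next, eventually, infinitely often, yesterday, and once, with arbitrary stuttering criteria and contexts. One simple formula may be added outside the scope of infinitely often.

We prove that model-checking this fragment is decidable. If the simple part has no quantifiers and no past operators across traces, the problem is PSPACE-complete, and it is in NL for each fixed sentence. Furthermore, the choice of temporal operators is optimal: every operator definable in LTL with past is either expressible in the fragment already or makes model-checking undecidable when added to it.

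## 1 Introduction

Hyperproperties [9] constrain how the executions of a system relate to each other, and HyperLTL [8] is the standard logic for specifying them. It reads all quantified traces in lockstep. This is inadequate for an observer who notices changes of values, but not the time between them. For such an observer, noninterference is the property

$$\forall x.\forall y.\ \mathbf G_I(x=_I y)\rightarrow \mathbf G_O(x=_O y).\tag{1}$$

Here, $I$ and $O$ are the low-security inputs and outputs, $x=_P y$ abbreviates $\bigwedge_{p\in P}(p_x\leftrightarrow p_y)$, and $\mathbf G_P$ moves each trace separately from one change of $P$ to the next.

The following logics for asynchronous hyperproperties all have an undecidable model-checking problem. Decidability has been recovered by limiting how traces may be aligned.

- HyperLTL$_S$ [6] indexes temporal operators by stuttering criteria, as in (1). Its simple fragment uses the same criterion for all comparisons.
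- HyperLTL$_C$ [6] uses contexts to freeze some traces while others advance. Its bounded fragment keeps the traces at bounded distance.
- A-HLTL [2] and $H_\mu$ [17] have decidable restrictions that essentially fix one alignment, bound the drift, or bound the number of switches between traces.
- Generalized HyperLTL with stuttering and contexts [4], GHyLTL for short, combines the first two logics with past operators and nested quantifiers. Its simple fragment again has a single stuttering criterion, so (1) is not simple.

Bombardelli et al. [4] conjecture that simple GHyLTL is the largest decidable fragment that contains simple HyperLTL$_S$ and is closed under Boolean connectives and temporal nesting. Outside of it, the problem is very hard. Regaud and Zimmermann [24] showed that stuttering alone, or contexts alone, make model-checking equivalent to truth in second-order arithmetic (see Table 1).

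Their reduction for contexts has a notable asymmetry. Addition is implemented with eventualities only, by

$$\langle x_1,x_3\rangle\mathbf F\big(\#_{x_1}\wedge\langle x_2,x_3\rangle\mathbf F(\#_{x_2}\wedge\#_{x_3})\big).\tag{2}$$

Multiplication uses periodic traces, which are enforced by two always operators comparing the same traces under two different alignments. A counterexample to (1) lies in between, since it is described by one always operator and one eventuality. Our goal is to determine which temporal operators may realign traces freely without losing decidability.

**Table 1:** The complexity of model-checking. "T2A" is truth in second-order arithmetic.

| Logic | Model-checking |
|---|---|
| Alternation-free HyperLTL | PSPACE-complete [12] |
| Simple GHyLTL | decidable [4] |
| $\exists\exists$ HyperLTL$_S$, $\exists\exists$ HyperLTL$_C$ | undecidable [6, 7] |
| HyperLTL$_S$, HyperLTL$_C$, GHyLTL, A-HLTL | T2A-equivalent [24, 25] |
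| Basic additive GHyLTL | PSPACE-complete (Theorem 2) |
| Additive GHyLTL | decidable (Theorem 2) |
| Additive GHyLTL with any non-tame operator | undecidable (Theorem 3) |

First, we define *additive* GHyLTL, named after (2). Its sentences are Boolean combinations of simple sentences and of certain existential sentences. In the latter, the operators $\mathbf X,\mathbf F,\mathbf{GF},\mathbf Y,\mathbf O$ may be nested positively, each with its own stuttering criterion and context. So may until and since, if their left argument is a conjunction of single-trace formulas. One simple formula may occur as well, outside the scope of $\mathbf{GF}$. Dually, a universal specification may make one simple assumption and demand invariance and stabilization guarantees under any number of alignments.

We show that model-checking this fragment is decidable, and that it is strictly more expressive than the Boolean closure of simple GHyLTL. A sentence is *basic* if its simple parts have no quantifiers and no past operators across traces, as is the case for (1). Basic sentences have the same model-checking complexity as LTL. These results do not contradict the conjecture above, because additive formulas are not closed under negation below the quantifiers.

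Then, we show that no temporal operator is missing. An operator definable in LTL with past is either *tame*, i.e., an abbreviation for a positive combination of the five operators above, or adding it makes model-checking undecidable.

Our proofs build on several earlier ideas. Locating a mismatch between two outputs with counters is the classical way to test functionality of transducers [16, 11], and the particular property (1) is decidable by Gire's theorem on functional relations over infinite words [13]. Restricting the left argument of until is known from counting logics for single traces [5, 10]. Finitely many counting constraints are handled by Parikh automata [19]. Emptiness is decidable for their Büchi variant [15], and also for intersections of two such automata [14], via Ramsey quantifiers [3]. Jančar [18] treats positive combinations of recurrence conditions in Petri nets. We need *nested* recurrence conditions, which create infinitely many obligations, and we need to check them in space logarithmic in the system. Finally, our criterion for tameness adapts the algebraic description of dot-depth one half [23, 20] to monotone operators.

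## 2 Preliminaries

Let AP be a finite set of propositions and VAR a finite set of trace variables. Both are part of the input. A *trace* is a word $\sigma\in(2^{\mathrm{AP}})^\omega$, and a *pointed trace* is a pair $(\sigma,i)$ with $i\in\mathbb N$. We encode $(\sigma,i)$ as a *marked* trace by adding a fresh proposition $\bullet$ at position $i$ only. A transition system $\mathcal T$ is a finite directed graph without dead ends, with initial vertices and vertex labels in $2^{\mathrm{AP}}$. The label sequences of its infinite initial paths form the set $\mathrm{Tr}(\mathcal T)$.

**LTL with Past.** PLTL has propositions, Boolean connectives, and the operators $\mathbf X,\mathbf U,\mathbf Y,\mathbf S$, with their usual semantics over pointed traces. We use the derived operators $\mathbf F,\mathbf G,\mathbf O,\mathbf H$ and write $\mathit{first}=\neg\mathbf Y\mathit{true}$. Every finite set $\Theta$ of PLTL formulas has a *tableau* [21]. This is a generalized Büchi automaton of exponential size that accepts every trace, and whose accepting runs label each position with exactly those formulas of $\Theta$ that hold there.

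**Stuttering.** For a finite set $\Gamma$ of PLTL formulas, let

$$\mathit{pc}_\Gamma=\mathit{first}\vee\bigvee_{\theta\in\Gamma}(\theta\leftrightarrow\neg\mathbf Y\theta)\qquad\text{and}\qquad \mathit{cp}_\Gamma=\mathit{pc}_\Gamma\vee\mathbf G\neg \mathit{pc}_\Gamma .$$

The positions satisfying $\mathit{cp}_\Gamma$ are the *$\Gamma$-changepoints*. Every trace has infinitely many. If no formula of $\Gamma$ ever changes its truth value, then all positions are changepoints. The *$\Gamma$-successor* of $(\sigma,i)$ points to the least changepoint above $i$. The *$\Gamma$-predecessor* points to the greatest one below $i$, and is undefined for $i=0$.

**Generalized HyperLTL with Stuttering and Contexts.** We use the semantics of [24]. The formulas are

$$\varphi::=p_x\mid\neg\varphi\mid\varphi\vee\varphi\mid\langle C\rangle\varphi\mid\mathbf X_\Gamma\varphi\mid\varphi\,\mathbf U_\Gamma\,\varphi\mid\mathbf Y_\Gamma\varphi\mid\varphi\,\mathbf S_\Gamma\,\varphi\mid\exists x.\varphi\mid\forall x.\varphi,$$

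where a *context* $C$ is a nonempty set of variables. A formula is evaluated over a set $\mathcal L$ of traces, a partial assignment $\Pi$ of pointed traces to variables, and a current context $C$.

- The atom $p_x$ tests $p$ at the pointer of $\Pi(x)$, and Boolean connectives are as usual.
- $\langle C'\rangle$ replaces the current context by $C'$.
- Quantifiers bind $x$ to $(\sigma,0)$ with $\sigma\in\mathcal L$.
- Given $\Gamma$ and $C$, let $\mathrm{succ}(\Pi)$ apply the $\Gamma$-successor to all assigned variables in $C$ and leave the others unchanged. Then $\mathbf X_\Gamma$ and $\mathbf U_\Gamma$ are next and until along $\Pi,\mathrm{succ}(\Pi),\mathrm{succ}^2(\Pi),\dots$
- Define $\mathrm{pred}(\Pi)$ likewise. It is undefined if one of the required predecessors is. Then $\mathbf Y_\Gamma$ and $\mathbf S_\Gamma$ are strong next and until along $\Pi,\mathrm{pred}(\Pi),\dots$, as far as this sequence is defined.

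We write $\mathcal T\models\varphi$ if the sentence $\varphi$ holds over $\mathrm{Tr}(\mathcal T)$ with the empty assignment and the context VAR. An omitted index $\Gamma$ is $\emptyset$.

**The Simple and the Additive Fragment.** For a PLTL formula $\theta$, the *local* formula $\theta[x]$ is $\langle x\rangle\theta$ with each $p$ replaced by $p_x$. It states that $\Pi(x)$ satisfies $\theta$. We identify literals with local formulas. The *simple* formulas [4] are generated, for one fixed $\Gamma$, by

$$\alpha::=\theta[x]\mid\neg\alpha\mid\alpha\vee\alpha\mid\mathbf X_\Gamma\alpha\mid\alpha\,\mathbf U_\Gamma\,\alpha\mid\mathbf Y_\Gamma\alpha\mid\alpha\,\mathbf S_\Gamma\,\alpha\mid\exists^{P}x.\alpha,$$

where $\exists^Px.\alpha=\exists x.\langle x\rangle\mathbf F\langle\mathrm{VAR}\rangle\alpha$ quantifies over pointed traces.

The *positive* formulas $\pi$ and the *additive* formulas $\chi$ over $x_1,\dots,x_k$, with $k\ge1$, are generated by

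$$\begin{aligned}\pi&::=\theta[x]\mid\pi\wedge\pi\mid\pi\vee\pi\mid\langle C\rangle\pi\mid\mathbf X_\Gamma\pi\mid\mathbf Y_\Gamma\pi\mid\lambda\,\mathbf U_\Gamma\,\pi\mid\lambda\,\mathbf S_\Gamma\,\pi\mid\mathbf G_\Gamma\mathbf F_\Gamma\pi,\\ \chi&::=\pi\mid\langle\mathrm{VAR}\rangle\alpha\mid\chi\wedge\pi\mid\chi\vee\chi\mid\langle C\rangle\chi\mid\mathbf X_\Gamma\chi\mid\mathbf Y_\Gamma\chi\mid\lambda\,\mathbf U_\Gamma\,\chi\mid\lambda\,\mathbf S_\Gamma\,\chi.\end{aligned}$$

Here, $\alpha$ is simple, $\lambda$ is a conjunction of local formulas, and $C\subseteq\{x_1,\dots,x_k\}$. Each application of a rule may use a different $\Gamma$ and $C$. Taking $\lambda=\mathit{true}[x_1]$ gives $\mathbf F_\Gamma$ and $\mathbf O_\Gamma$.

An *additive sentence* is a Boolean combination of simple sentences and sentences $\exists x_1\dots\exists x_k.\chi$. It is *basic* if only the latter kind occurs and no $\alpha$ uses $\exists^P$, $\mathbf Y_\Gamma$, or $\mathbf S_\Gamma$. Past operators remain available in local formulas and outside of $\alpha$.

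For example, (2) is positive and (1) is equivalent to a basic sentence. So is

$$\forall x.\forall y.\ \langle x\rangle\mathbf G\langle y\rangle\mathbf G\langle x,y\rangle\Big(\big(r_x\wedge r_y\wedge\mathbf G_I(x=_Iy)\big)\rightarrow\bigwedge\nolimits_j\mathbf F_{O_j}\mathbf G_{O_j}(x=_{O_j}y)\Big).$$

It states that after any two resets $r$, equal inputs lead to eventually equal outputs on every channel $O_j$, where each channel runs at its own speed.

**Multi-tape Automata.** Each transition of a *$k$-tape Büchi automaton* reads one letter from one of $k$ tapes. A run is accepting if it visits an accepting state infinitely often and reads infinitely many letters from every tape. Such a nondeterministic automaton accepts a set of $k$-tuples of traces.

## 3 "Small" Certificates for Counting Formulas

In this section, we solve the arithmetic problem to which model-checking is reduced in Section 4.

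A *weighted graph* of dimension $d$ has a finite set $Q$ of at least two states, an initial state $q_0$, and edges in $Q\times\{0,1\}^d\times Q$. The weight of a finite walk is the sum of its labels. The first coordinate of every label is $1$, so this coordinate measures length. A *run* is an infinite walk from $q_0$, and $c(z)$ denotes the weight of its first $z$ edges. *Counting formulas* are interpreted over runs and are given by

$$\psi::=A\mid\psi\wedge\psi\mid\psi\vee\psi\mid\exists z.\psi\mid\exists^\infty z.\psi .$$

Variables range over $\mathbb N$, the quantifier $\exists^\infty$ means "for infinitely many", and an atom $A$ is a linear inequality with integer coefficients over the coordinates of the vectors $c(z)$.

To see the difficulty, consider $\exists^\infty z.\exists^\infty z'.A$. It creates infinitely many obligations, each depending on $c(z)$, and each must be met infinitely often. What helps is that weights commute. A run eventually uses each of its recurring edges more often than any given detour through these edges does. So, after meeting one obligation, we can always steer towards weights at which another one is met.

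We begin with a normal form. For a finite set $Z$ of variables, $\exists^\uparrow Z.\psi$ means that for every $N$, some values $\ge N$ for all variables in $Z$ satisfy $\psi$. A *pattern* $P$ is a finite rooted tree in which every node $t$ has a *block* $Z_t$ of variables and a conjunction $A_t$ of atoms over the blocks of $t$ and its ancestors. Blocks are disjoint, and only the root block may be empty. The pattern stands for $\exists Z_{\mathrm{root}}.P_{\mathrm{root}}$, where

$$P_t=A_t\wedge\bigwedge_{s\text{ child of }t}\exists^\uparrow Z_s.P_s .$$

**Lemma 1.** *Every counting sentence $\psi$ is equivalent to a finite disjunction of patterns of size $O(|\psi|)$. These can be generated in nondeterministic polynomial time.*

*Proof.* Rename bound variables apart and proceed by induction, allowing free variables. For a disjunction, choose a disjunct. For a conjunction, merge the two roots. For $\exists z$, add $z$ to the root block. For $\exists^\infty z$, use

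$$\exists^\infty z.\exists Z.\psi'\ \equiv\ \bigvee_{Y\subseteq Z}\exists(Z\setminus Y).\ \exists^\uparrow(Y\cup\{z\}).\ \psi'.$$

The implication from right to left is immediate. For the converse, take witnesses with increasing values of $z$, and pass to a subsequence on which every variable of $Z$ is constant or strictly increasing. ∎

By adding the conjunct $\exists^\infty z.\,0\le0$, we may assume that every pattern has a non-root node.

A *frame* for $P$ enumerates each block as $z_{t,1},\dots,z_{t,m_t}$ and gives the node $t$ the *segments* $(t,1),\dots,(t,m_t+1)$, which form its *body*. A non-root node also has a segment $(t,0)$, its *lead-in*. The frame assigns start and end states to all segments so that consecutive segments fit together. Moreover, there is a state $q$ such that the body of the root leads from $q_0$ to $q$, while all other bodies and all lead-ins lead from $q$ to $q$. Intuitively, a lead-in represents everything between the body of the root and the body of $t$.

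Let $g$ assign a vector $g_e\in\mathbb N^d$ to each segment $e$. We interpret $c(z_{t,i})$ as $\sum_{j\le i}g_{(t,j)}$, plus the sum over all root segments if $t$ is not the root. Requiring that all atoms of $P$ hold, and that every non-root body has positive length, gives a system of linear inequalities

$$Bg\ge b.\tag{3}$$

A *certificate* consists of a frame, a solution $g$ of (3), a number $M\ge1$, and a *direction* $g^t$ for every non-root node $t$. The direction $g^t$ assigns vectors in $\mathbb N^d$ to the segments, satisfies $Bg^t\ge0$, and vanishes outside the subtree of $t$. A *generator* is the sum of $g$, or of one direction, over all segments of one non-root node. We require the following.

- **(C1)** For each segment $e$, there is a walk of weight $g_e$ between its assigned states such that every $g^t_e$ is a sum of weights of closed walks starting at states of this walk.
- **(C2)** For each non-root $t$ and each generator $h$, the vector $Mg^t_{(t,0)}-h$ is the weight of a closed walk at $q$.

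**Lemma 2.** *If $P$ has a certificate, then some run satisfies $P$.*

*Proof.* Let $t_1,\dots,t_\ell=t$ be the non-root nodes on the branch to $t$, and let $\nu\in\mathbb N^\ell$. We call $(t,\nu)$ an *instance* and put $g^\nu=g+\sum_i\nu_i g^{t_i}$. This is again a solution of (3). By (C1), every segment $e$ can be realized by a walk of weight $g^\nu_e$. The values that $g^\nu$ gives to the block of $t_i$ depend only on $\nu_1,\dots,\nu_i$, and those of the root block do not depend on $\nu$.

We construct the run in stages, starting with a realization of the body of the root, which is the instance with $\ell=0$. After each stage, the part following this initial walk is a closed walk at $q$ whose weight is a sum $h_1+\dots+h_K$ of generators. Initially, $K=0$.

A *task* consists of an already realized instance $(s,\nu)$ and a child $t$ of $s$. To serve it, let $\nu'=(\nu,MK)$. Then

$$g^{\nu'}_{(t,0)}-\sum_{j=1}^Kh_j\;=\;g^{\nu}_{(t,0)}+\sum_{j=1}^K\big(Mg^t_{(t,0)}-h_j\big).$$

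By (C1) and (C2), this is the weight of a closed walk at $q$. Append this walk, followed by a realization of the body of $t$ with weights $g^{\nu'}$. At the positions of $Z_t$ in this body, $c$ takes exactly the values prescribed by $g^{\nu'}$, and we say that $(t,\nu')$ is realized. The weight accumulated since the body of the root is now the sum of $g^{\nu'}$ over the segments of $t$. This is again a sum of generators.

Schedule the stages so that every task is served infinitely often. As non-root bodies are nonempty, this yields a run, and the positions serving any given task tend to infinity. Every realized instance $(t,\nu)$ satisfies $A_t$ together with its ancestor instances, since $g^\nu$ solves (3). By induction from the leaves, it satisfies $P_t$. ∎

For the converse, we use Papadimitriou's bound [22]. Consider $m$ linear equations in $n$ unknowns, with integer coefficients and constants of absolute value at most $a$. If they have a solution over $\mathbb N$, then they have one with entries at most $n(ma)^{2m+1}$.

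**Lemma 3.** *If some run satisfies $P$, then $P$ has a certificate whose numbers are at most $|Q|^{\mathrm{poly}(|P|+d)}$.*

*Proof.* The edges that the run uses infinitely often form a strongly connected set $E'$. Fix a state $q$ of $E'$ and a closed walk $\kappa$ at $q$ within $E'$ that visits all states of $E'$ and has length at most $|Q|^2$. Let $D$ be the set of weights of simple cycles in $E'$. Fix witnesses for the root block, and a later position $n_0$ at which the run is in $q$ and after which it stays in $E'$.

The root witnesses cut the first $n_0$ edges into segments. For a non-root $t$, any values $\ge n_0$ for $Z_t$ also determine segments. The lead-in extends from $n_0$ to the last visit of $q$ at or before the least value. The body continues through the values in ascending order, up to the first visit of $q$ after the greatest value.

*Decomposing segments.* In a body segment $e$, mark the first occurrence of each state and remove simple cycles from the pieces delimited by the marks as long as possible. This leaves a *skeleton* of length at most $|Q|^2$ with the same endpoints and the same set of states. Let $D_e$ be the set of weights of simple cycles whose states lie on the skeleton. Unless $e$ belongs to the root, we only admit cycles in $E'$. The weight of $e$ then has the form

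$$\mathrm{weight}(\text{skeleton of }e)+\sum_{v\in D_e}\mu_{e,v}\,v,\qquad\mu_{e,v}\in\mathbb N.\tag{4}$$

For a lead-in, we use the skeleton $\kappa$ and $D_e=D$. Given $N$, a sufficiently long lead-in contains, as a multiset of edges, $\kappa$ and $N$ copies of every simple cycle of $E'$. The remainder is balanced at every state, and hence a sum of simple cycles. So a sufficiently long lead-in has a representation (4) with all $\mu_{e,v}\ge N$. From now on, we only consider values that are large enough for $N=0$. This does not affect the quantifiers $\exists^\uparrow$.

The *type* of a tuple of values consists of their order and the skeletons of the body. There are finitely many types, and both $\wedge$ and $\exists^\uparrow$ distribute over finite disjunctions. Hence, we can fix one type per node so that the run still satisfies $P$ when each block is restricted to its type. This fixes a frame. Substituting (4) into (3) gives a system $B'\mu\ge b'$, and choosing witnesses for all nodes from the root downwards gives a solution $\mu$.

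*Finding directions.* Let $t$ be a non-root node. Keep the witnesses outside the subtree of $t$, choose larger and larger witnesses for $t$, and complete each choice with witnesses for the descendants. We obtain solutions that agree outside the subtree and in which $\mu_{(t,0),v}$ tends to infinity for every $v\in D$. By Dickson's lemma, the vectors $(\mu,B'\mu-b')$ have an infinite nondecreasing subsequence. The difference of two suitable members is a vector $\mu^t\ge0$ that vanishes outside the subtree and satisfies

$$B'\mu^t\ge0\qquad\text{and}\qquad\mu^t_{(t,0),v}\ge1\ \text{ for all }v\in D.$$

*Bounding the numbers.* The matrix $B'$ has $O(|P|)$ rows, and $|D_e|\le(|Q|+1)^d$. Introduce slack variables, delete the unknowns that must vanish, and shift those that must be positive by one. None of this adds rows. So, by Papadimitriou's bound, we may replace $\mu$ and each $\mu^t$ by vectors with the same properties and entries at most $|Q|^{\mathrm{poly}(|P|+d)}$. Define $g_e$ by (4) and put $g^t_e=\sum_v\mu^t_{e,v}v$. Then (C1) holds by the choice of $D_e$.

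Let $M$ be $|Q|^2$ plus the greatest first coordinate of a generator. Each generator $h$ is the weight of a balanced multiset of edges in $E'$. Hence, $h+\mathrm{weight}(\kappa)=\sum_{v\in D}\eta_vv$ with integers $0\le\eta_v\le M$. Therefore,

$$Mg^t_{(t,0)}-h=\mathrm{weight}(\kappa)+\sum_{v\in D}\big(M\mu^t_{(t,0),v}-\eta_v\big)v .$$

All coefficients are nonnegative, and every simple cycle of $E'$ can be attached to $\kappa$. This proves (C2). ∎

The three lemmata yield the main result of this section.

**Theorem 1.** *Whether some run of a weighted graph satisfies a counting sentence $\psi$ is decidable in nondeterministic space $\mathrm{poly}(|\psi|+d)\cdot\log|Q|$, plus the space needed to test edges.*

*Proof.* Guess a pattern as in Lemma 1 and a certificate as in Lemma 3, with numbers in binary. Check the inequalities directly. For (C1) and (C2), guess the walks edge by edge and subtract their labels from the stored vectors. In (C1), the main walk may be interrupted to guess a closed walk for some $g^t_e$, which requires remembering one additional state. Lemma 2 gives soundness. ∎

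## 4 Model-Checking Additive GHyLTL

In this section, we reduce model-checking to Theorem 1. The idea is to read the traces in the alignment required by the simple subformula. All other alignments are only inspected at isolated positions, which can be located by counting changepoints.

We begin with positive formulas, which can be checked against any multi-tape automaton. A tuple $(\sigma_1,\dots,\sigma_k)$ satisfies a formula if the assignment $x_j\mapsto(\sigma_j,0)$ does so in the context VAR.

**Lemma 4.** *Given a $k$-tape Büchi automaton with $n\ge2$ states and a positive formula $\pi$, it is decidable whether some accepted tuple satisfies $\pi$. Nondeterministic space $\mathrm{poly}(|\pi|+k)\cdot\log n$ suffices, plus the space needed to guess and test a transition.*

*Proof.* Write each left argument of an until or since as $\lambda=\bigwedge_j\lambda_j[x_j]$. Let $\Theta$ contain $\mathit{true}$, the PLTL formulas of all local subformulas, and the formulas $\lambda_j$, $\mathit{cp}_\Gamma$, and $\mathit{cp}_\Gamma\wedge\neg\lambda_j$ for all $\lambda$ and $\Gamma$ in $\pi$.

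Take the product of the automaton with one tableau for $\Theta$ per tape. We turn it into a weighted graph. Besides the length, it has one coordinate counting the visits to each acceptance set. For each tape $j$ and each $\theta\in\Theta$, a coordinate $c_{j,\theta}$ counts the positions read on tape $j$ that are labeled $\theta$. The graph has $n\cdot2^{\mathrm{poly}(|\pi|+k)}$ states and polynomial dimension. Write $|z|_j=c_{j,\mathit{true}}(z)$.

A coordinate $c_i$ is unbounded if and only if $\exists^\infty z.\exists z'.\,c_i(z')>c_i(z)$. So a counting sentence expresses that the run is accepting and reads all tapes completely. On such a run, the map $z\mapsto|z|_j$ is onto $\mathbb N$ and has finite preimages. We let $z$ represent the pointer $|z|_j$ on the $j$-th trace.

Using an existentially quantified $z^+$ with $|z^+|_j=|z|_j+1$, we can express the following.

- The formula $\theta$ holds at the pointer if and only if $c_{j,\theta}(z^+)>c_{j,\theta}(z)$.
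- If $|z|_j<|z'|_j$, then $c_{j,\theta}(z')-c_{j,\theta}(z^+)$ is the number of positions satisfying $\theta$ strictly between the two pointers.

For $m\ge1$, position $i'$ is the $m$-th $\Gamma$-successor of $i$ if and only if $i<i'$, position $i'$ is a changepoint, and exactly $m-1$ changepoints lie strictly between them. These are the intermediate successors. Accordingly, for a context $C$, let $\mathrm{move}^{\lambda}(\bar z,\bar z')$ state the following.

- For each $x_j\notin C$, the pointer is unchanged.
- For each $x_j\in C$, the new pointer is a $\Gamma$-changepoint greater than the old one, and no position strictly between them satisfies $\mathit{cp}_\Gamma\wedge\neg\lambda_j$.
- The number of changepoints strictly between the pointers is the same for all $x_j\in C$.
- Each $\lambda_j$ holds at the old pointer of $x_j$.

We now translate each subformula $\pi'$ into a counting formula $\widehat{\pi'}(\bar z)$. The context of a subformula is determined by the syntax. Local formulas, conjunctions, disjunctions, and context operators are immediate. Further,

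$$\begin{aligned}\lambda\,\mathbf U_\Gamma\,\pi'&\ \mapsto\ \exists\bar z'.\,\big(\bar z'=\bar z\vee\mathrm{move}^\lambda(\bar z,\bar z')\big)\wedge\widehat{\pi'}(\bar z'),\\ \mathbf G_\Gamma\mathbf F_\Gamma\pi'&\ \mapsto\ \exists^\infty z'_{i}.\ \exists(z'_j)_{j\ne i}.\ \mathrm{move}^{\mathit{true}}(\bar z,\bar z')\wedge\widehat{\pi'}(\bar z'),\end{aligned}$$

where $x_i$ is any variable in $C$. The second line is correct because every pointer has finitely many representatives. For $\mathbf X_\Gamma$, use $\mathrm{move}^{\mathit{true}}$ and require that there are no intermediate changepoints. For $\mathbf S_\Gamma$ and $\mathbf Y_\Gamma$, replace "greater" by "smaller" in the definition of move.

The translation has polynomial size. Set $\bar z$ to zero, conjoin the acceptance condition, and apply Theorem 1. ∎

Next, we turn the simple subformula into an automaton. Its free variables may point to arbitrary positions, including positions that are not changepoints.

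**Lemma 5.** *Let $\mathcal T$ be a transition system and $\alpha$ a simple formula with free variables among $x_1,\dots,x_k$. One can construct a $k$-tape Büchi automaton accepting exactly the tuples of marked traces of $\mathcal T$ that satisfy $\langle\mathrm{VAR}\rangle\alpha$ over $\mathrm{Tr}(\mathcal T)$ with the pointers at the marks. If $\alpha$ does not use $\exists^P$, $\mathbf Y_\Gamma$, or $\mathbf S_\Gamma$, then the automaton has $|\mathcal T|^k\cdot2^{\mathrm{poly}(|\alpha|+k)}$ states and can be constructed on the fly.*

*Proof.* Let $\Theta$ contain $\mathit{cp}_\Gamma$ and the PLTL formulas of the local subformulas of $\alpha$. The *color* of a pointed trace is the set of formulas in $\Theta$ that it satisfies. The *layout* of $(\sigma,i)$ at time $\tau\in\mathbb Z$ is the following map $w\colon\mathbb Z\to2^\Theta\cup\{\bot\}$. For $m\ge0$, the letter $w(\tau+m)$ is the color of the $m$-th $\Gamma$-successor, and $w(\tau-m)$ is the color of the $m$-th $\Gamma$-predecessor, or $\bot$ if there is none.

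Two facts about layouts are expressible in monadic second-order logic (MSO) over $(\mathbb Z,<)$.

First, we can express that $w$ is the layout at time $\tau$ of some pointed trace of $\mathcal T$. Indeed, its non-$\bot$ part, with $\tau$ marked, arises from the color sequence of a marked trace by erasing the unmarked positions that are not changepoints. These words form an effectively $\omega$-regular language.

Second, for $\tau'>\tau$ we can define from $w$ the layout at time $\tau'$ of the $(\tau'-\tau)$-th successor. It equals $w$ if $\mathit{cp}_\Gamma\in w(\tau)$. Otherwise, it is obtained by deleting the letter at $\tau$ and shifting all earlier letters one step to the right. Predecessors are symmetric.

By induction on $\alpha$, we thus obtain an MSO formula in $\tau$ and one layout per assigned variable that expresses $\alpha$. Local formulas inspect $w(\tau)$. Temporal operators quantify over times and update the layouts, where past operators also require all letters at the target time to differ from $\bot$. The quantifier $\exists^P$ ranges over layouts at the current time.

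We may take $\tau$ so large that the layouts of $x_1,\dots,x_k$ are $\bot$ on all negative integers. Represent each subset of $\mathbb Z$ by two subsets of $\mathbb N$. Büchi's theorem [28] then gives a Büchi automaton $\mathcal B$ that reads these $k$ layouts synchronously, with $\tau$ marked, and checks the formula.

The $k$-tape automaton simulates $\mathcal T$ and the tableau for $\Theta$ on each tape, and feeds $\mathcal B$ one letter per tape in each round. For each tape, it guesses the round in which to start reading and supplies $\bot$ before that. From then on, it reads up to the next position that is marked or a changepoint, and supplies its color. It also checks that each tape has exactly one mark and that all marks are read in the same round $\tau$.

In the special case, $\alpha$ is an LTL formula over the atoms $\theta[x_j]$. Then $\mathcal B$ just waits for $\tau$ and runs the usual automaton of exponential size for this formula. ∎

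Together, the two lemmata give our main result.

**Theorem 2.** *Model-checking additive GHyLTL is decidable. For basic sentences, it is PSPACE-complete. For each fixed basic sentence, it is in NL, and it is NL-hard for some.*

*Proof.* Simple sentences are decidable by [4], or by the MSO translation above. As PSPACE and NL are closed under Boolean operations, it remains to consider $\exists x_1\dots\exists x_k.\chi$. We discard all propositions that do not occur in $\chi$.

Every rule of the grammar for $\chi$ distributes over disjunctions in its additive argument. So we may guess one side of each additive disjunction. After conjoining a trivial simple formula if necessary, $\chi$ then has exactly one subformula $\langle\mathrm{VAR}\rangle\alpha$. Let $\pi$ be the positive formula obtained by replacing it with $\bigwedge_j\bullet_{x_j}$.

Each operator above $\alpha$ requires its additive argument to hold at just one assignment. By induction, a tuple of traces of $\mathcal T$ therefore satisfies $\chi$ if and only if it can be marked so that $\langle\mathrm{VAR}\rangle\alpha$ holds at the marks and the marked tuple satisfies $\pi$. Lemmata 5 and 4 decide whether such a tuple exists. In the basic case, they need nondeterministic space $\mathrm{poly}(|\chi|+k)\cdot\log|\mathcal T|$, which gives both upper bounds.

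The sentences $\neg\exists x.(\neg\theta)[x]$ capture LTL model-checking, which is PSPACE-hard [27]. The sentence $\exists x.(\mathbf Fp)[x]$ captures reachability. ∎

Lemma 5 also separates the two fragments. The proof shows that, in contrast to LTL, searching for lassos would not suffice for Theorem 2.

**Corollary 1.** *Some basic additive sentence is not equivalent to any Boolean combination of simple sentences.*

*Proof.* Let $\mathcal L$ be the set of all traces and $\mathcal L'$ the set of ultimately periodic ones. We claim that simple formulas have the same truth value over both sets, under every assignment of traces from $\mathcal L'$. The only nontrivial inductive case is a formula $\exists^Px.\alpha$ that holds over $\mathcal L$. Apply Lemma 5 to $\alpha$ and a system generating $\mathcal L$, and fix the ultimately periodic contents of all tapes except that of $x$. The marked witnesses for $x$ then form a nonempty $\omega$-regular language, which has an ultimately periodic member. This proves the claim.

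Now consider

$$\exists x.\exists y.\exists y'.\ \langle x,y\rangle\mathbf G\mathbf F\Big(p_x\wedge\langle x,y'\rangle\mathbf X\big(\neg p_x\,\mathbf U\,(p_x\wedge\langle y,y'\rangle\mathbf O\,\mathit{first}[y])\big)\Big).$$

Suppose $x$ and $y$ point to $n$, and the next $p$ on $x$ is at $n+m$. Then $y'$ advances to $m$, and $y$ can return to $0$ together with $y'$ if and only if $m\ge n$. So the sentence demands a trace on which infinitely many occurrences of $p$ are followed by a next one at least twice as late. It holds in $\mathcal L$, but not in $\mathcal L'$. ∎

## 5 Adding Temporal Operators

In this section, we classify all PLTL-definable operators by their effect on the additive fragment.

An *operator* is a PLTL formula $\xi$ over propositions $p_1,\dots,p_n$. To evaluate $\xi_\Gamma(\varphi_1,\dots,\varphi_n)$ at $\Pi$, form the sequence

$$\mathrm{pred}^m(\Pi),\dots,\mathrm{pred}(\Pi),\ \Pi,\ \mathrm{succ}(\Pi),\dots$$

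with $m$ maximal. Label each member by the set of those $p_j$ for which it satisfies $\varphi_j$. The formula holds if the resulting trace satisfies $\xi$ at position $m$. For instance, $p_1\mathbf Up_2$, $\mathbf Hp_1$, and $\neg p_1$ yield until, historically, and negation. *Adding* $\xi$ means adding the rule $\pi::=\xi_\Gamma(\pi,\dots,\pi)$ to the grammar of positive formulas.

We call $\xi$ *tame* if it is equivalent, over pointed traces, to a finite disjunction of formulas $\xi^-\wedge\xi^+$, where

- $\xi^-$ is built from $\mathit{true}$, $\mathit{first}$, and the $p_j$ using $\wedge,\vee,\mathbf Y,\mathbf O$, and
- $\xi^+$ is built from $\mathit{true}$ and the $p_j$ using $\wedge,\vee,\mathbf X,\mathbf F,\mathbf{GF}$.

Tame operators abbreviate positive formulas, as $\mathit{first}$ in a context $C$ is the disjunction of $\mathit{first}[x]$ over the assigned variables $x\in C$.

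Intuitively, a tame operator tolerates a gap in the middle of a long repetition. An operator that does not tolerate one must inspect every repetition, and can therefore simulate until. We now make this precise.

Let $\Sigma=2^{\{p_1,\dots,p_n\}}$ and let $L$ be the set of marked traces satisfying $\xi$ at the mark. The operator is *monotone* if $L$ is closed under adding propositions $p_j$ at arbitrary positions. The language $L$ is definable in first-order logic with order, say with quantifier rank $r$. For finite words, possibly with marks, write $u\equiv v$ if they satisfy the same sentences of rank $r$. We use three standard facts [28]:

- The relation $\equiv$ is a congruence of finite index.
- Replacing any number of disjoint factors, even infinitely many, by equivalent ones preserves membership in $L$.
- We have $u^m\equiv u^{m+1}$ for $m\ge2^r$.

We also use the ordered version of Arnold's congruence [1]. For nonempty $u,v$, write $u\preceq v$ if, for all finite words $a,b,c$ with $c$ nonempty,

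$$aubc^\omega\in L\Rightarrow avbc^\omega\in L\qquad\text{and}\qquad a(ub)^\omega\in L\Rightarrow a(vb)^\omega\in L.$$

This preorder contains $\equiv$ and is compatible with concatenation. Moreover,

$$u_i\preceq v_i\text{ for all }i\ \text{ and }\ u_0u_1\cdots\in L\quad\text{imply}\quad v_0v_1\cdots\in L.\tag{5}$$

Indeed, by Ramsey's theorem we can group both products in the same way into $U_0U_1\cdots$ and $V_0V_1\cdots$ with $U_i\equiv U_1$ and $V_i\equiv V_1$ for all $i\ge1$. Then $U_0U_1^\omega$, $V_0U_1^\omega$, and $V_0V_1^\omega$ successively belong to $L$.

Call $\beta\in\Sigma^+$ *idempotent* if $\beta\equiv\beta\beta$, and let $\beta^\circ=\emptyset^{|\beta|}$. Tolerating gaps is the condition

$$\beta\preceq\beta\beta^\circ\beta\quad\text{for every idempotent }\beta\in\Sigma^+.\tag{$\dagger$}$$

**Lemma 6.** *Every monotone operator satisfying $(\dagger)$ is tame.*

*Proof.* We first show that $\beta\preceq\beta\delta\beta$ for every idempotent $\beta$ and every $\delta\in\Sigma^*$. Let $\gamma=\beta^{2^r}$. By $(\dagger)$ and monotonicity,

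$$\beta\equiv\gamma\preceq\gamma\,\emptyset^{|\gamma|}\gamma\equiv\gamma\,\emptyset^{|\gamma|+|\delta|}\gamma\preceq\gamma\gamma\delta\gamma\equiv\beta\delta\beta .$$

Let $N$ exceed the index of $\equiv$. We claim that

$$u\preceq v\quad\text{whenever }u\in\Sigma^N\text{ is both a prefix and a suffix of }v\in\Sigma^+.\tag{6}$$

Two distinct nonempty prefixes $u_1$ and $u_1s$ of $u$ are equivalent. So $u_1\equiv u_1\beta$ for the idempotent $\beta=s^{2^r}$. Write $u=u_1u_2$. Then $v=u_1\delta u_2$ for some $\delta$ such that $u_1\delta$ ends with $u_1$. Hence,

$$u\equiv u_1\beta u_2\preceq u_1\beta\delta\beta u_2\equiv u_1\delta\beta u_2\equiv v.$$

A *window* is a factor of length $N+1$. We regard an infinite word as the walk formed by its successive windows, in the graph whose vertices are the words of length $N$. Let $w\in L$, and let $w'$ be a marked trace with the same first window whose window sequence contains that of $w$ as a subsequence. We claim that $w'\in L$.

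The walk $w'$ arises from $w$ by inserting closed walks. An insertion at a vertex $u$ replaces the factor $u$ by a word $v$ that begins and ends with $u$. It never removes marks. If $v\ne u$ contains a mark, then the insertion adds one. As $w$ and $w'$ both have exactly one mark, (6) applies to all nontrivial insertions. Perform them in $N$ passes, where pass $j$ handles the vertices whose index in $w$ is congruent to $j$ modulo $N$. Within a pass, the replaced factors are disjoint. So each pass preserves membership in $L$ by (5), which proves the claim.

For $w\in L$, let $W$ be the set of windows occurring infinitely often. Let $e_0\cdots e_\ell$ be an initial part of its window sequence after which only windows from $W$ occur. Let $K(e_0\cdots e_\ell,W)$ contain the marked traces whose window sequence starts with $e_0$, has $e_0\cdots e_\ell$ as a subsequence, and contains each member of $W$ infinitely often. This set contains $w$ and is included in $L$ by the claim. For fixed $e_0$ and $W$, it shrinks as $e_0\cdots e_\ell$ grows in the subsequence order. So, by Higman's lemma, $L$ is the union of finitely many such sets.

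Now distinguish the finitely many ways in which the occurrences of $e_0,\dots,e_\ell$ can overlap. This presents $L$ as a finite union of sets

$$\{w\in v_0\Sigma^*v_1\cdots\Sigma^*v_m\Sigma^\omega\mid\text{each word of }W\text{ occurs infinitely often in }w\},$$

where the mark lies in one of the $v_i$.

The upward closure of such a set is defined by a formula $\xi^-\wedge\xi^+$. Starting at the mark, the formula steps through the factors using $\mathbf X$ and $\mathbf Y$ and asserts the propositions that hold in their letters. It crosses the gaps using $\mathbf F$ and $\mathbf O$, anchors $v_0$ using $\mathit{first}$, and has one conjunct $\mathbf{GF}$ for each word of $W$. In any model of this formula, the required occurrences can be chosen pairwise disjoint, so deleting propositions turns the model into a member of the set. As $L$ is upward closed, it is the union of these upward closures. ∎

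**Lemma 7.** *If $\xi$ is not monotone or violates $(\dagger)$, then adding $\xi$ makes model-checking undecidable, even for basic sentences with three existential quantifiers.*

*Proof.* We reduce from Post's correspondence problem: given morphisms $f_1,f_2\colon J^+\to\Delta^+$, is there a $u$ with $f_1(u)=f_2(u)$? We treat the elements of the disjoint alphabets $J$ and $\Delta$ as propositions.

For $u=j_1\cdots j_m$, let $\sigma_i(u)$ spell $f_i(u)$, followed by infinitely many positions labeled $\mathit{end}$. The positions of the $\ell$-th factor $f_i(j_\ell)$ also carry $j_\ell$. A proposition $s$ holds on the odd-numbered factors, where the final part counts as factor $m+1$. A finite system $\mathcal T_i$ generates these traces, together with some that never reach $\mathit{end}$. For $x$ from $\mathcal T_1$ and $y$ from $\mathcal T_2$, let

$$\mathit{done}=\mathit{end}_x\wedge\mathit{end}_y,\qquad\mathit{eq}=(x=_\Delta y),\qquad\alpha=(x=_Jy)\ \mathbf U_{\{s\}}\ \mathit{done}.$$

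The simple formula $\alpha$ holds if and only if $x=\sigma_1(u)$ and $y=\sigma_2(u)$ for a common $u$. In that case, $f_1(u)=f_2(u)$ is equivalent to $\mathbf G\,\mathit{eq}$, and also to $\mathit{eq}\ \mathbf U\ \mathit{done}$.

Below, we construct a system $\mathcal T_3$ and positive formulas $\pi_j$. The reduction outputs the disjoint union of the three systems and the sentence

$$\exists x.\exists y.\exists z.\ \langle\mathrm{VAR}\rangle\alpha\wedge\lambda\wedge\langle z\rangle\mathbf F\big(\bullet_z\wedge\xi_\emptyset(\pi_1,\dots,\pi_n)\big).$$

Here, $\bullet$ is an ordinary proposition of $\mathcal T_3$, and the conjunction $\lambda$ of local formulas uses fresh propositions to select $x,y,z$ from their respective systems. The operator $\xi$ moves only $z$, so $x$ and $y$ stay at position $0$. It suffices to arrange that some $z$ satisfies the last conjunct if and only if $f_1(u)=f_2(u)$.

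*Case 1: $\xi$ is not monotone.* There are marked traces $w\in L$ and $w'\notin L$ such that $w'$ arises from $w$ by adding propositions $p_j$. Such pairs form an $\omega$-regular language, so we may choose an ultimately periodic one. Let $\mathcal T_3$ have a single trace, which carries $w$ on the $p_j$ and $w'$ on copies $p'_j$. Put

$$\pi_j=(p_j)_z\vee\big((p'_j)_z\wedge\langle x,y\rangle\mathbf F\neg\mathit{eq}\big).$$

Then $\xi$ is evaluated on $w$ if $\mathbf G\,\mathit{eq}$ holds, and on $w'$ otherwise.

*Case 2: $\xi$ is monotone and violates $(\dagger)$.* There are an idempotent $\beta$ and words $a,b,c$ such that

1. $a\beta bc^\omega\in L$ and $a\beta\beta^\circ\beta bc^\omega\notin L$, or
2. $a(\beta b)^\omega\in L$ and $a(\beta\beta^\circ\beta b)^\omega\notin L$.

A *group* is a word $\beta\beta^m\beta$ with $m\ge1$. Its $m$ inner copies of $\beta$ are its *cells*, numbered $m-1,\dots,0$ from left to right. All positions in cells carry the proposition $\mathit{cell}$. Those in cell $m-1$ also carry $\mathit{top}$, those in cell $0$ carry $\mathit{bot}$, and those in even-numbered cells carry $\mathit{even}$.

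The system $\mathcal T_3$ generates the traces obtained from $a\beta bc^\omega$, respectively $a(\beta b)^\omega$, by replacing each displayed copy of $\beta$ with some group. It also has traces that remain in cells forever. We exclude them by adding $(\mathbf{GF}\neg\mathit{cell})[z]$ to $\lambda$. For $\varphi\in\{\mathit{eq},\mathit{done}\}$, let

$$\mathrm{look}(\varphi)=\langle x,y,z\rangle\big(\neg\mathit{bot}_z\ \mathbf U_{\{\mathit{even}\}}\ (\mathit{bot}_z\wedge\varphi)\big).$$

From any position in cell $i$, the trace $z$ needs exactly $i$ steps to reach cell $0$. On $x$ and $y$, every position is an $\{\mathit{even}\}$-changepoint. So $\mathrm{look}(\varphi)$ tests $\varphi$ at position $i$ of $x$ and $y$. Put

$$\pi_j=(p_j)_z\wedge\Big(\neg\mathit{cell}_z\vee\big(\mathit{top}_z\wedge\mathrm{look}(\mathit{done})\big)\vee\big(\neg\mathit{top}_z\wedge\mathrm{look}(\mathit{eq})\big)\Big).$$

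Then $\xi$ is evaluated on the word carried by $z$, with each cell that fails its test replaced by $\beta^\circ$. A group with $m$ cells has no failing cell if and only if $\mathit{eq}$ holds at positions $0,\dots,m-2$ and $\mathit{done}$ holds at position $m-1$.

If $\mathit{eq}\ \mathbf U\ \mathit{done}$ holds, use such an $m$ for all groups. Each group is equivalent to $\beta$, so the evaluated word is in $L$.

Otherwise, every group of every $z$ has a failing cell. By adding propositions, we obtain a word in which exactly one cell per group is replaced by $\beta^\circ$. Each such group is equivalent to $\beta\beta^\circ\beta$, so this word is not in $L$. By monotonicity, neither is the evaluated word. ∎

Theorem 2 and the last two lemmata give the classification.

**Theorem 3.** *For every PLTL-definable operator $\xi$, model-checking additive GHyLTL extended by $\xi$ is decidable if and only if $\xi$ is tame. In that case, $\xi$ adds no expressive power.*

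For example, $\mathbf G$, $\mathbf H$, $\mathbf{FG}$, and unrestricted $\mathbf U$ and $\mathbf S$ all violate $(\dagger)$, with $\beta=\{p_1\}^{2^r}$.

**Remark 1.** Two further restrictions of the fragment are necessary. First, conjoining two simple formulas makes model-checking undecidable [6]. In the proof above, $\alpha\wedge\mathbf G\,\mathit{eq}$ is an example.

Second, positive formulas under arbitrary quantifier prefixes are again equivalent to truth in second-order arithmetic. The upper bound is shown in [24]. For the lower bound, recall that multiplication is definable from addition using set quantifiers [26]. Encode sets by traces over $\{\#\}$ and numbers by singletons, as in [24]. Being a singleton and not being one are local properties. Membership and equality are expressed by $\mathbf F(\#_x\wedge\#_y)$, their negations by $\mathbf F(\#_x\wedge\neg\#_y)$, and addition by (2). Order, its negation, and negated addition reduce to these with one more existential quantifier.

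## 6 Conclusion

We have shown that stuttering and contexts can be mixed freely in an existential sentence, as long as all but one simple subformula use them only in eventualities and recurrences. The resulting fragment strictly extends simple GHyLTL, and its basic part, which includes asynchronous noninterference, has the model-checking complexity of LTL. Every PLTL-definable operator that is not already an abbreviation destroys decidability.

Theorem 3 concerns operators with unrestricted positive arguments, and does not rule out decidable extensions of other kinds. For instance, Lemma 4 admits every assumption recognized by a multi-tape Büchi automaton. A natural next step is to use this generality to find corresponding fragments of A-HLTL and $H_\mu$.
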